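# On the Smallest Possible Consistency Gap of a Conditional Neural Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional neural process (CNP) predicts from an average of encoded context points, and its updates need not come from conditioning any joint distribution. Young (2026) bounded the discrepancy by $O(1/n^2)$ in KL divergence and gave examples attaining this rate. We determine how much better one can do by choosing the joint distribution, the output family and the weights as favorably as possible. We assume a bounded encoder, a Lipschitz decoder and a variance floor, and take the worst case over contexts of size $n$ to $2n$. Every fixed CNP that responds to its context has gap $\Omega(1/n^2)$. If the model may be tuned to $n$ while keeping a fixed sensitivity to its context, the optimal gap is $\Theta(1/n^3)$. A Bernoulli decoder attains this rate, whereas Gaussian decoders cannot be tuned below order $1/n^2$. The general obstruction is topological: a more consistent CNP would retract its convex set of representations onto a closed manifold, and that manifold can only be a point.

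## 1 Introduction

A conditional neural process (Garnelo et al., 2018) absorbs an observation by updating an average. A stochastic process absorbs it by conditioning. Young (2026) measured the difference with the conditioning consistency gap $\Delta$ and proved that $\Delta=O(1/n^2)$ for bounded encoders and Lipschitz Gaussian decoders with variance bounded below. That paper also constructs CNPs that meet the bound, and asks whether training could be modified to reduce the gap.

An example with a large gap says little about how small the gap can be made. There are three ways one might hope to improve it. First, $\Delta$ compares the update with the factorized joint distribution, so it penalizes even exact Bayesian learning, and a correlated joint might fit much better. Second, the decoder need not be Gaussian. Third, the weights could be chosen with consistency in mind.

We allow all three. Let $\Gamma_n$ be the gap relative to the best joint distribution, maximized over contexts of size $n$ to $2n$. Let $\delta$ be the largest total variation distance by which a context can move a prediction. Theorem 1 shows that every fixed CNP with $\delta>0$ has $\Gamma_n=\Omega(1/n^2)$. For models tuned to $n$, Theorems 2 and 4 show that the best attainable gap is

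$$\Gamma_n\asymp\min\left\{\frac1{n^3},\ \frac{\delta^2}{n^2\log^2 n}\right\}$$

for all $\delta$ between a constant multiple of $n^{-1/2}$ and $1/2$. Theorem 3 shows that for Gaussian decoders and fixed $\delta$, the exponent stays at 2.

The lower bounds hold in every representation dimension. They do not assume that the decoder is differentiable, that it belongs to an exponential family, or that its predictions are accurate.

## 2 Related Work

Our starting point is Young (2026). The dependence of autoregressive CNPs on the order of their targets is discussed by Bruinsma et al. (2023). Mlodozeniec et al. (2024) and Mortimer et al. (2026) measure order dependence empirically. The latter use the KL divergence from the average over orderings, and our $\Gamma$ is a two-point version of that quantity. The role of two-point symmetry in characterizing exchangeability is due to Fortini et al. (2000).

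A weaker requirement is that predictions form a martingale (Berti et al., 2004), a property that Falck et al. (2024) test in language models. Battiston & Cappello (2025) quantify its failure in total variation and prove upper bounds for several predictive rules. Theorems 1 and 2 give lower bounds on the same defect.

The closest impossibility result we know is that of Hill, Lane & Sudderth (1987): an exchangeable two-color urn process is Pólya, i.i.d. or deterministic. Their urns are CNPs with binary outputs and no inputs. That theorem concerns exact exchangeability, while ours give sharp rates of approximation for general output spaces.

The proofs borrow several techniques. Lemma 2 is an estimate of the kind used in stochastic approximation (Benaïm, 1999). Lemma 3 uses the test-function method of Barles & Souganidis (1991). Lemma 4 is an approximate form of the fact that a smooth idempotent map has a manifold as its image (Cartan, 1986). It defines the manifold as the zero set of a projected vector field, as is done in manifold fitting (Fefferman et al., 2016).

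## 3 Setup

The spaces $\mathcal X$ and $\mathcal Y$ are standard Borel. A context $C$ is a nonempty finite multiset in $\mathcal X\times\mathcal Y$.

**Definition 1** (Conditional Neural Process). *A CNP consists of a measurable encoder $h:\mathcal X\times\mathcal Y\to\mathbb R^d$ and a Markov kernel $p(\cdot\mid x;r)$ on $\mathcal Y$, the decoder. Here $r$ ranges over the closed convex hull $K$ of the range of $h$. Predictions are*

$$p(\cdot\mid x;C)=p(\cdot\mid x;r_C),\qquad r_C=\frac1{|C|}\sum_{z\in C}h(z).$$

*The sensitivity of the CNP is $\delta=\sup_{x,r,r'}\mathrm{TV}\big(p(\cdot\mid x;r),p(\cdot\mid x;r')\big)$.*

**Definition 2** (Admissible Class). *For $B,L,v>0$, the class $\mathcal A=\mathcal A(d,B,L,v)$ contains the CNPs with the following properties.*

1. *Bounded encoder: $\|h\|\le B$.*
2. *Lipschitz decoder: $\mathrm{TV}\big(p(\cdot\mid x;r),p(\cdot\mid x;r')\big)\le L\|r-r'\|$ for all $x,r,r'$.*
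3. *Variance floor: for some distribution $\nu$ on $\mathcal X$, the covariance $\Sigma(r)$ of $h$ under $P_r(dx,dy)=\nu(dx)\,p(dy\mid x;r)$ satisfies $\Sigma(r)\succeq vI$ for all $r\in K$.*

We call a decoder *Lipschitz Gaussian* if it has the form $\mathcal N(\mu(x,r),\sigma(x,r)^2I)$ on $\mathbb R^{d_y}$, where $\mu$ and $\sigma$ are Lipschitz in $r$ with constants $L_\mu,L_\sigma$, and $\sigma\ge\sigma_{\min}>0$. These are the decoders of Young (2026).

**Remark 1** (Scope). Take a Lipschitz Gaussian decoder and any bounded nonconstant encoder that is continuous in $y$. In coordinates for the affine hull of $K$, this CNP lies in some class $\mathcal A$. Property 2 is standard. For property 3, choose finitely many points $(x_j,y_j)$ whose encodings span the affine hull, and let $\nu$ be uniform on the $x_j$. Gaussians have full support, so no nonzero linear functional of $h$ is $P_r$-almost surely constant. Thus $\Sigma(r)$ is positive definite, and continuity on the compact set $K$ supplies $v$. The same argument covers softmax decoders with Lipschitz logits.

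Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $(d,B,L,v)$.

## 4 Consistency Conditions

Fix a context $C$ and inputs $x,x'$. The chain rule gives two candidates for the joint law of the outputs:

$$Q(dy,dy')=p(dy\mid x;C)\,p(dy'\mid x';C\cup\{(x,y)\}),$$

$$Q'(dy,dy')=p(dy'\mid x';C)\,p(dy\mid x;C\cup\{(x',y')\}).$$

A joint law $J$ has the CNP's predictions as its marginals, and the CNP's updated predictions as its two conditionals, exactly when $J=Q=Q'$. A weaker condition is that $Q$ and $Q'$ have the same marginals. It says that appending a sample from the model leaves predictions unchanged on average.

## 5 The Gap to the Best Joint Distribution

**Definition 3** (Optimized Gap and Martingale Defect). *Set*

$$\Gamma(x,x';C)=\inf_J\big[D_{\mathrm{KL}}(Q\|J)+D_{\mathrm{KL}}(Q'\|J)\big].$$

*Let $M(x,x';C)$ be the total variation distance between the $y'$-marginals of $Q$ and $Q'$. Write $\Gamma_n$ and $M_n$ for the suprema over $x,x'$ and contexts with $n\le|C|\le2n$.*

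Young's gap is $\Delta(x,y,x';C)=D_{\mathrm{KL}}\big(p(\cdot\mid x';C\cup\{(x,y)\})\,\|\,p(\cdot\mid x';C)\big)$. The three quantities satisfy

$$M^2\le\mathrm{TV}(Q,Q')^2\le\Gamma\le\mathbb E_y\Delta(x,y,x';C)+\mathbb E_{y'}\Delta(x',y',x;C),\tag{1}$$

where $y,y'$ are drawn from the predictions at $C$. The first inequality holds because marginalization contracts total variation. The second follows from Pinsker's inequality and the triangle inequality. The third takes $J$ to be the factorized joint.

A lower bound on $M_n$ therefore bounds Young's gap from below, and continues to do so if the factorized joint is replaced by any other.

## 6 Results

The central object is the expected encoding of a sample from the model,

$$F(r)=\mathbb E_{P_r}h.$$

A *readout* is a function $G$ on $K$ that is either a coordinate of $F$ or has the form $G(r)=p(S\mid x';r)$ for an input $x'$ and a measurable set $S$.

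**Lemma 1** (Basic Estimates). *Let $a=v/(2B)$. For a CNP in $\mathcal A$:*

1. *All readouts, and $\Sigma$, have Lipschitz constants $O(1)$.*
2. *The closed ball of radius $a$ about $F(r)$ lies in $K$.*
3. *For every $N\ge1$, each $r\in K$ is within $O(1/N)$ of $r_C$ for some context of size $N$.*
4. *If $n\le|C|\le2n$ and $Z\sim P_{r_C}$, then $|\mathbb EG(r_{C\cup\{Z\}})-G(r_C)|\lesssim M_n$ for every readout $G$.*

*Proof.* Parts 1 and 4 follow by integrating bounded functions against the relevant total variation bounds. For part 2, fix a unit vector $u$ and set $\ell=\max_{r'\in K}\langle u,r'\rangle-\langle u,h\rangle\in[0,2B]$. Then $v\le\mathbb E_{P_r}\ell^2\le2B\,\mathbb E_{P_r}\ell$, so every supporting hyperplane of $K$ is at distance at least $a$ from $F(r)$. For part 3, approximate $r$ by a convex combination of $d+1$ encodings, using Carathéodory's theorem, and round the weights to multiples of $1/N$. □

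Feeding the model its own samples moves the representation toward $F(r)$. If the defect is small, readouts hardly change along the way. We allow an extra drift $w$, which is needed only in Theorem 3.

**Lemma 2** (Rollout). *Let $\tilde P_r$ be a kernel on $\mathcal X\times\mathcal Y$ under which $h$ has mean $F(r)+w$. Suppose that $|\mathbb EG(r_{C\cup\{Z\}})-G(r_C)|\le\eta$ for every readout $G$ whenever $n\le|C|\le2n$ and $Z\sim\tilde P_{r_C}$. For $t\in[0,1/2]$, put $T_tr=r+t(F(r)+w-r)$. Then for each $r\in K$ there is a random $R\in K$ such that, for every readout,*

$$\mathbb E\|R-T_tr\|\lesssim\sqrt{t/n}+tn\eta+1/n,\qquad|\mathbb EG(R)-G(r)|\lesssim tn\eta+1/n.$$

*In particular, $|G(T_tr)-G(r)|\lesssim\sqrt{t/n}+tn\eta+1/n$.*

*Proof.* Let $k=\lfloor nt/(1-t)\rfloor$, so that $k\le2tn\le n$ and $k/(n+k)=t+O(1/n)$. Start from a context of size $n$ whose representation $R_0$ is within $O(1/n)$ of $r$. Successively append $Z_{j+1}\sim\tilde P_{R_j}$ to obtain $R_{j+1}$, and set $R=R_k$. The bound on $\mathbb EG(R)$ follows by telescoping.

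The increments of $F(R_j)$ have size $O(1/n)$ and conditional mean $O(\eta)$. Orthogonality of martingale increments gives $\mathbb E\|F(R_j)-F(R_0)\|\lesssim\sqrt k/n+k\eta$ for $j\le k$. Moreover,

$$(n+k)R_k=nR_0+\sum_{j<k}\big(F(R_j)+w\big)+\sum_{j<k}\big(h(Z_{j+1})-F(R_j)-w\big).$$

The last sum is a martingale with bounded increments, so its expected norm is $O(\sqrt k)$. Dividing by $n+k$ proves the bound on $R$. The final claim follows because $G$ is Lipschitz. □

Until Theorem 3 we take $\tilde P_r=P_r$, $w=0$ and $\eta\lesssim M_n$. The next two lemmas concern a sequence of sizes $n\to\infty$, possibly skipping integers, with a CNP in $\mathcal A$ and a scale $\rho=\rho_n$ for each. We treat two regimes together.

- **Regime I.** The CNP may depend on $n$, $M_n=o(n^{-3/2})$, and $\rho=n^{-1/2}$.
- **Regime II.** The CNP is fixed, $M_n=o(1/n)$, and $\rho=n^{-1}\min\{n^{1/4},(nM_n)^{-1/2}\}$.

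In both regimes,

$$n\rho\to\infty,\qquad n^2\rho M_n\to0,\qquad n\rho^2\to\kappa,\tag{2}$$

with $\kappa=1$ in Regime I and $\kappa=0$ in Regime II.

In Regime II, letting $n\to\infty$ in Lemma 2 gives $G(T_tr)=G(r)$. This applies to the coordinates of $F$, so the iterates of $T_{1/2}$ starting from $r$ converge to $F(r)$. Hence

$$G\circ F=G\ \text{ for every readout},\qquad F\circ F=F\qquad\text{(Regime II)}.\tag{3}$$

In either regime we therefore have, for large $n$,

$$\|F(r+t(F(r)-r))-F(r)\|\lesssim\rho\sqrt t+\rho^2\qquad(r\in K,\ 0\le t\le1/2).\tag{4}$$

We now examine $F$ near its approximate fixed points. In one update, the drift of the representation scales as $1/|C|$ and its variance as $1/|C|^2$. The decoder does not see $|C|$, so it cannot make the two effects cancel over a range of sizes.

**Lemma 3** (Local Projection Structure). *In either regime, let $r_n\in K$ be such that $\|F(r_n)-r_n\|/\rho$ is bounded, and define*

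$$f_n(\xi)=\frac{F(r_n+\rho\xi)-r_n}{\rho}.$$

*Every subsequence has a further subsequence along which $f_n$ converges locally uniformly to a map $f(\xi)=H\xi+b$ with $H^2=H$, $Hb=0$ and $\|H\|\lesssim1$.*

*Proof.* By Lemma 1, the maps $f_n$ are uniformly Lipschitz and are eventually defined on any given ball. They are bounded at $0$. Pass to a subsequence along which $f_n\to f$ locally uniformly and $\Sigma(r_n)\to\Sigma_\infty\succeq vI$. For $s\in(1,2)$, define

$$\mathcal L_sq(\xi)=\operatorname{tr}\big(\Sigma_\infty\nabla^2q(\xi)\big)+2\kappa s\,(f(\xi)-\xi)\cdot\nabla q(\xi).$$

Let $u$ be a coordinate of $f$ or its negative, and let $u_n$ be the corresponding function for $f_n$. We claim that

$$\text{if $q$ is $C^2$ and $u-q$ has a local maximum at $\xi_0$, then }\mathcal L_sq(\xi_0)\ge0.\tag{5}$$

After adding $\|\xi-\xi_0\|^4$ to $q$, we may assume that $\xi_0$ is the unique maximizer on a closed ball $U$ centered at $\xi_0$. Write $\xi_C=(r_C-r_n)/\rho$. Among contexts with $\xi_C\in U$ and $n\le|C|\le2n$, choose one that maximizes

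$$u_n(\xi_C)-q(\xi_C)-(|C|/n-s)^2$$

to within $n^{-2}$. Put $N=|C|$ and $\xi=\xi_C$. Lemma 1(3) and $n\rho\to\infty$ imply that $\xi\to\xi_0$ and $N/n\to s$.

Append $Z\sim P_{r_C}$. The rescaled representation becomes

$$\xi'=\xi+\frac{h(Z)-r_C}{(N+1)\rho}.$$

For large $n$, the new context is again a candidate in the maximization. The size penalty changes by $o(1/n)$, and $u_n$ changes by $O(M_n/\rho)$ in expectation. Near-maximality thus gives

$$\mathbb Eq(\xi')-q(\xi)\ge-O(M_n/\rho)-o(1/n).$$

The increment $\xi'-\xi$ has size $O(1/(n\rho))$, mean $(f_n(\xi)-\xi)/(N+1)$, and second moment $(\Sigma_\infty+o(1))/((N+1)\rho)^2$. Expand $q$ to second order and multiply by $2(N+1)^2\rho^2$. By (2), the left side tends to $\mathcal L_sq(\xi_0)$ and the right side tends to zero. This proves (5).

We next show that $u$ is smooth. On a ball, a uniformly elliptic operator with bounded Hölder coefficients and no zeroth-order term admits a classical solution of the Dirichlet problem for any continuous boundary data (Gilbarg & Trudinger, 2001, Theorem 6.13). So on any ball there is a function $g$, of class $C^2$ inside and continuous on the closure, with $\mathcal L_sg=0$ and $g=u$ on the boundary.

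Choose $\gamma$ so large that $\mathcal L_se^{\gamma\xi_1}>0$ on the ball. If $u>g$ somewhere, then $u-(g-\epsilon e^{\gamma\xi_1})$ has an interior maximum for small $\epsilon>0$, contradicting (5). The same argument applies to $-u$, so $u=g$.

Thus $f$ is $C^2$ and $\mathcal L_sf=0$ for every $s\in(1,2)$. Comparing two values of $s$ gives

$$\operatorname{tr}(\Sigma_\infty\nabla^2u)=0,\qquad\kappa\,Df(\xi)(f(\xi)-\xi)=0.$$

After a linear change of variables, each coordinate of $f$ is harmonic on $\mathbb R^d$ with bounded gradient. By Liouville's theorem, $f(\xi)=H\xi+b$. In Regime I, the second identity reads $H((H-I)\xi+b)=0$ for all $\xi$. In Regime II, (3) gives $f\circ f=f$, which is the same equation. Hence $H^2=H$ and $Hb=0$. □

The next lemma assembles these local projections into a manifold and shows that it is a point.

**Lemma 4** (Collapse). *In either regime, for all large $n$ there is an $r^*\in K$ such that*

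$$\|r-r^*\|\lesssim\|F(r)-r\|+\rho\qquad\text{for all }r\in K.\tag{6}$$

*Proof.* Let $K'$ be the compact convex set of points whose closed $a/2$-ball lies in $K$. Fix a smooth even probability density $\psi$ supported in the unit ball, and define near $K'$

$$m(r)=\int F(r+\rho\xi)\psi(\xi)\,d\xi,\qquad V(r)=m(r)-r.$$

The map $m$ is smooth, with $\|m-F\|\lesssim\rho$, $\|Dm\|\lesssim1$ and $\|D^2m\|\lesssim1/\rho$. By Lemma 1(2) and convexity, the $a/2$-balls about $F(r)$ and $m(r)$ lie in $K'$. On the boundary of $K'$, the field $V$ therefore points strictly inward and has norm at least $a/2$. All $o(\cdot)$ terms below are uniform in $r$.

*Step 1: where $V$ is large.* Fix $r\in K'$, write $V=V(r)$, and suppose $\|V\|\ge2\rho$. Set $t=(\rho/\|V\|)^{4/3}\le1/2$. For $\|r'-r\|\le\rho$ we have $F(r')-r'=V+O(\rho)$, so (4) gives $\|F(r'+tV)-F(r')\|\lesssim\rho\sqrt t+\rho^2$. Averaging yields the same bound for $\|m(r+tV)-m(r)\|$. By Taylor's theorem,

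$$\|Dm\,V\|\lesssim\frac{\rho}{\sqrt t}+\frac{\rho^2}{t}+\frac{t\|V\|^2}{\rho}\lesssim\rho^{1/3}\|V\|^{2/3}.$$

There is consequently a constant $\Lambda\ge2$, depending only on the class, such that

$$\|Dm\,V\|\le\tfrac14\|V\|\qquad\text{wherever }\|V\|\ge\Lambda\rho.\tag{7}$$

*Step 2: where $V$ is small.* Let $\Omega=\{r\in K':\|V(r)\|<3\Lambda\rho\}$, which lies in the interior of $K'$ for large $n$. Lemma 3 applies to any sequence $r_n\in\Omega$. The rescaled maps $(m(r_n+\rho\xi)-r_n)/\rho$ equal $f_n*\psi$, so along a subsequence they converge locally in $C^2$ to $f*\psi=f$. Thus $Dm(r_n)\to H$, $V(r_n)/\rho\to b$ and $\rho D^2m(r_n)\to0$.

Since the sequence was arbitrary, throughout $\Omega$ the matrix $Dm$ is within $o(1)$ of a projection of norm $O(1)$, and

$$Dm\,V=o(\rho),\qquad D^2m=o(1/\rho).$$

On $\Omega$, define the spectral projection

$$\Pi(r)=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta I-Dm(r))^{-1}d\zeta.$$

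For a projection $H$, the resolvent is $H/(\zeta-1)+(I-H)/\zeta$, which is bounded on this circle. Hence $\Pi$ is a well-defined real projection, smooth in $r$, with $\Pi=Dm+o(1)$ and $D\Pi=o(1/\rho)$. It follows that

$$\Pi V=o(\rho),\qquad D(\Pi V)=(D\Pi)V+\Pi(Dm-I)=o(1).\tag{8}$$

*Step 3: a retraction.* Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put

$$W=V-\chi\big(\|V\|/(\Lambda\rho)\big)\,\Pi V,$$

with $W=V$ outside $\Omega$. By (8), $W=V+o(\rho)$ and $DW=Dm-I+o(1)$ on $K'$.

Where $\|V\|\ge\Lambda\rho$, (7) gives $\|Dm\,W\|\le(1/4+o(1))\|W\|$. Elsewhere $W=(I-\Pi)V$, so $\Pi W=0$ and $Dm\,W=o(\|W\|)$. For large $n$ we conclude that

$$\|DW\,W+W\|\le\tfrac12\|W\|\qquad\text{on }K'.$$

The flow $\dot r_\tau=W(r_\tau)$ preserves $K'$, because $W=V$ near the boundary. Along it, $\frac d{d\tau}\|W\|^2\le-\|W\|^2$, so $\|W(r_\tau)\|\le e^{-\tau/2}\|W(r_0)\|$. The flow therefore converges, uniformly in $r_0$, to a zero $r_\infty$ of $W$, and

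$$\|r_\infty-r_0\|\le2\|W(r_0)\|.\tag{9}$$

The map $r_0\mapsto r_\infty$ is a continuous retraction of $K'$ onto the compact set $\mathcal Z=\{r\in K':W(r)=0\}$.

*Step 4: $\mathcal Z$ is a point.* Let $z\in\mathcal Z$. Then $V(z)=o(\rho)$, so $z$ is interior to $K'$ and $W(r)\in\ker\Pi(r)$ for $r$ near $z$. By continuity of $\Pi$, the map $I-\Pi(z)$ is injective on $\ker\Pi(r)$ for such $r$. Near $z$, the set $\mathcal Z$ is thus the zero set of $(I-\Pi(z))W$, a smooth map into $\ker\Pi(z)$.

The derivative of this map at $z$ sends $e\in\ker\Pi(z)$ to $-e+o(\|e\|)$, so it is surjective. By the implicit function theorem, $\mathcal Z$ is a compact manifold without boundary.

As a retract of a convex set, $\mathcal Z$ is connected and contractible. A compact connected $k$-manifold without boundary has $k$-th homology group $\mathbb Z/2$ with coefficients in $\mathbb Z/2$ (Hatcher, 2002, Theorem 3.26), so it is contractible only if $k=0$. Hence $\mathcal Z=\{r^*\}$.

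On $K'$, inequality (9) now gives (6). On $K\setminus K'$, we have $\|F(r)-r\|\ge a/2$ and $\|r-r^*\|\le2B$, so (6) holds there too. □

**Theorem 1** (Lower Bound for Every Fixed CNP). *Every CNP in $\mathcal A$ with $\delta>0$ satisfies*

$$\liminf_{n\to\infty}n^2\Gamma_n\ge\liminf_{n\to\infty}n^2M_n^2>0.$$

*Proof.* The first inequality is (1). If the second fails, some sequence of sizes is in Regime II. By (3), every point of $F(K)$ is fixed by $F$. Lemma 4 then places $F(K)$ in a ball of radius $O(\rho)$, and $\rho\to0$. So $F$ is constant, and so is every readout $G=G\circ F$. This forces $\delta=0$. □

**Corollary 1** (The Rate Is Never Loose). *A CNP with a Lipschitz Gaussian decoder and a bounded encoder continuous in $y$ either ignores its context or has $\Gamma_n=\Theta(1/n^2)$, with constants depending on the CNP.*

*Proof.* The lower bound follows from Remark 1 and Theorem 1. The upper bound follows from (1) and Young (2026, Theorem 2), which gives $\sup\Delta=O(1/n^2)$ for these models. □

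The constant in Theorem 1 depends on the model, so a model designed for a given range of sizes might do better. Our main result limits the gain.

**Theorem 2** (Lower Bound for Tuned CNPs). *There are $c,c_1,n_0>0$, depending only on $(d,B,L,v)$, such that for $n\ge n_0$ every CNP in $\mathcal A$ with $\delta\ge c_1n^{-1/2}$ satisfies*

$$\Gamma_n\ge M_n^2\ge c\,\min\left\{\frac1{n^3},\ \frac{\delta^2}{n^2\log^2n}\right\}.$$

*Proof.* Let $\rho=n^{-1/2}$. There are $c_0\in(0,1]$ and $n_0$ such that (6) holds for some $r^*$ whenever $n\ge n_0$ and $M_n\le c_0n^{-3/2}$. Otherwise, counterexamples with $c_0\to0$ and $n\to\infty$ would form a sequence in Regime I that contradicts Lemma 4. If $M_n>c_0n^{-3/2}$ we are done, so assume the opposite.

Given $r\in K$, take $R$ from Lemma 2 with $t=1/2$. Since $nM_n\le\rho$, we have $\mathbb E\|R-T_{1/2}r\|\lesssim\rho$ and $F(T_{1/2}r)=F(r)+O(\rho)$. Therefore

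$$\mathbb E\|F(R)-R\|\le\tfrac12\|F(r)-r\|+O(\rho),\qquad|\mathbb EG(R)-G(r)|\lesssim nM_n+1/n.\tag{10}$$

We construct numbers $\alpha_j,\beta_j$ such that, for all $r\in K$ and all readouts,

$$|G(r)-G(r^*)|\le\alpha_j\|F(r)-r\|+\beta_j.$$

By (6), we can take $\alpha_0\lesssim1$ and $\beta_0\lesssim\rho$. Applying the $j$-th inequality at $R$, taking expectations and using (10) gives the next one, with

$$\alpha_{j+1}=\alpha_j/2,\qquad\beta_{j+1}=\beta_j+O(\alpha_j\rho+nM_n+1/n).$$

At $j=\lceil\log_2n\rceil$ we obtain $\delta\lesssim\rho+nM_n\log n$. If $c_1$ is twice the implied constant, then $\delta\ge c_1\rho$ forces $M_n\gtrsim\delta/(n\log n)$. □

Gaussian decoders face an additional obstacle. Their scores are unbounded, while a bounded encoder permits only bounded updates.

**Theorem 3** (Lower Bound for Tuned Gaussian CNPs). *Fix $\delta_0>0$. There are $c,n_0>0$, depending only on the class and on $\delta_0,d_y,L_\mu,L_\sigma,\sigma_{\min}$, such that every CNP in $\mathcal A$ with a Lipschitz Gaussian decoder and $\delta\ge\delta_0$ has $\Gamma_n\ge c/n^2$ for $n\ge n_0$.*

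*Proof.* Constants in this proof may also depend on the Gaussian parameters. It suffices to show that $\delta\to0$ along any sequence of such CNPs with $n\to\infty$ and $\Gamma_n=o(n^{-2})$.

For each $n$, choose any $x,x'$ and any context with $n\le|C|\le2n$. Standardize $y$ and $y'$ so that both predictions at $C$ have the standard normal density $\varphi$. The score for mean and standard deviation is $s(y)=(y,\|y\|^2-d_y)$. Let $\alpha(y)/n$ be the change in the standardized parameters at $x'$ caused by appending $(x,y)$. Define $\alpha'(y')$ symmetrically. Both $\alpha$ and $\alpha'$ are bounded by a constant.

By Taylor expansion of the normal density, $Q-Q'$ has density

$$n^{-1}\varphi(y)\varphi(y')\big[\alpha(y)\cdot s(y')-\alpha'(y')\cdot s(y)\big]$$

up to $O(n^{-2})$ in $L^1$. By (1), the bracket is $o(1)$ in $L^1(\varphi\otimes\varphi)$.

The coordinates of $s$ are linearly independent, so there is a bounded vector function $g$ with $\mathbb E_\varphi[gs^\top]=I$. Integrating the bracket against $g(y')\varphi(y')$ gives

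$$\alpha=As+o(1)\quad\text{in }L^1(\varphi),\qquad A=\mathbb E_\varphi[g\alpha'^\top]=O(1).$$

For any limit point $A_\infty$ of $A$, the polynomial $A_\infty s$ is an $L^1$ limit of uniformly bounded functions. It is therefore bounded, which forces $A_\infty=0$. So $\mathbb E_\varphi\|\alpha\|\to0$. As $x,x',C$ were arbitrary, uniformly over readouts and contexts with $n\le|C|\le2n$,

$$\mathbb E_{Z\sim P_{r_C}}|G(r_{C\cup\{Z\}})-G(r_C)|=o(1/n).$$

For $\|w\|\le a$, let $\tilde P_r$ have density $1+w^\top\Sigma(r)^{-1}(h-F(r))\in[0,2]$ with respect to $P_r$. Under this law $h$ has mean $F(r)+w$, and Lemma 2 applies with $\eta=o(1/n)$. Hence $G(T_{1/2}r)=G(r)+o(1)$ uniformly.

This includes the coordinates of $F$, so for fixed $j$ we have $T_{1/2}^{\,j}r=F(r)+w+O(2^{-j})+o(1)$. Letting $n\to\infty$ and then $j\to\infty$ shows that $G(F(r)+w)=G(r)+o(1)$ uniformly.

If $\|F(r)-F(r')\|\le a$, it follows that $G(r)=G(F(r'))+o(1)=G(r')+o(1)$. Any two points of $K$ are joined by $O(1)$ such steps along a segment. Thus $\delta\to0$. □

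## 7 Tightness of Bounds

Both terms in Theorem 2 are attained, including the logarithm.

**Theorem 4** (Matching Construction). *For every $n\ge4$ and $0<\delta\le1/2$, there is a CNP in $\mathcal A(1,1,1,3/16)$ with sensitivity at least $\delta$ such that, for all inputs and all contexts of size at least $n$,*

$$\Gamma(x,x';C)\le72\min\left\{\frac1{n^3},\ \frac{\delta^2}{n^2\log^2n}\right\}.$$

*Proof.* Let $\mathcal Y=\{0,1\}$ and define:

- Encoder: $h(x,y)=y$, so $K=[0,1]$.
- Decoder: $p(1\mid x;r)=q(r)$, where $q:[0,1]\to[1/4,3/4]$ and $0\le q'\le1$.

Any such CNP is in the stated class. Let $r=r_C$, let $r^+$ be the representation after appending $y\sim\mathrm{Bernoulli}(q(r))$, and put $e=\mathbb Eq(r^+)-q(r)$.

The laws $Q,Q'$ agree at $(0,0)$ and $(1,1)$, and differ by $\pm e$ at the other two points. All their masses are at least $1/16$. Taking $J=Q'$ and bounding KL by $\chi^2$ gives $\Gamma\le32e^2$. Since $r^+-r=(y-r)/(|C|+1)$, Taylor's theorem gives

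$$|e|\le\frac{q'(r)\,|q(r)-r|}{n}+\frac{\operatorname{Lip}(q')}{2n^2}.\tag{11}$$

*Case $\delta\ge n^{-1/2}\log n$.* Let $\omega=1/(2\sqrt n)\le1/4$ and smooth the clipped frequency:

$$q(r)=\frac1{2\omega}\int_{-\omega}^{\omega}\min\{\tfrac34,\max\{\tfrac14,r+u\}\}\,du.$$

The sensitivity is $1/2$, and $\operatorname{Lip}(q')\le1/(2\omega)$. The derivative $q'$ vanishes outside $[1/4-\omega,3/4+\omega]$, and $|q(r)-r|\le\omega$ on that interval. By (11),

$$|e|\le\frac\omega n+\frac1{4\omega n^2}=n^{-3/2},$$

so $\Gamma\le32/n^3$.

*Case $\delta<n^{-1/2}\log n$.* Let

$$q(r)=\tfrac12+\epsilon\operatorname{arsinh}\big(\sqrt n\,(r-\tfrac12)\big),\qquad\epsilon=\frac{\delta}{2\operatorname{arsinh}(\sqrt n/2)}\le\frac\delta{\log n}.$$

The sensitivity is $\delta$ and the range lies in $[1/4,3/4]$. We have

$$q'(r)=\frac{\epsilon}{\sqrt{1/n+(r-1/2)^2}}\le\epsilon\sqrt n\le1,\qquad|q''|\le\epsilon n.$$

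As $q(1/2)=1/2$, it follows that $|q(r)-r|\le|r-1/2|$, and hence $q'(r)|q(r)-r|\le\epsilon$. By (11), $|e|\le3\epsilon/(2n)$, so $\Gamma\le72\delta^2/(n\log n)^2$. □

Padding $y$ and $h$ with $d-1$ independent fair coins, whose averages the decoder ignores, gives the same bound in $\mathcal A(d,\sqrt d,1,3/16)$.

**Remark 2** (Origin of the Exponent). To first order, a consistent binary predictor must either follow the empirical frequency or stay constant. The variance floor forces a switch between the two. Spreading the switch over a width $\omega$ costs $\omega/n$ in drift and $1/(\omega n^2)$ in curvature. The costs balance at $\omega\asymp n^{-1/2}$. Theorem 2 shows that no output family and no fixed number of extra dimensions avoids this tradeoff.

## 8 Boundary Cases

Four examples, all evaluated analytically, show what the lower bounds depend on. Write $N=|C|$.

*No variance floor.* The binary CNP with $q(r)=r$ has a bounded encoder and a Lipschitz decoder. It is Pólya's urn, and (11) gives $\Gamma=0$.

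*Unbounded encoder.* Let $h(x,y)=y$ with decoder $\mathcal N(r,1)$, a rule also studied by Battiston & Cappello (2025). Put $\epsilon=1/(N+1)$. Then $Q$ and $Q'$ are Gaussian with equal means, off-diagonal covariance $\epsilon$, and variances $(1,1+\epsilon^2)$ and $(1+\epsilon^2,1)$. So $\Gamma\le D_{\mathrm{KL}}(Q\|Q')=\epsilon^4/2$.

*Access to the context size.* The Bayesian predictor for a coin whose bias is uniform on $[1/4,3/4]$ is a function of $(r_C,N)$. It satisfies the variance floor and has $\Gamma=0$.

*A hole in the set of representations.* Let $\mathcal Y$ be the unit circle and $h(x,y)=y$. Fix a small $\epsilon>0$ and take the decoder density proportional to $\exp\big(y\cdot r/\max\{\|r\|,\epsilon\}\big)$. This CNP lies in some class $\mathcal A$. Suppose $\|r_C\|\ge2\epsilon$ and $N$ is large. With $u=Nr_C$ and $\phi(u)=\|u\|$,

$$\log\frac{dQ}{dQ'}=y'\cdot\big[\nabla\phi(u+y)-\nabla\phi(u)\big]-y\cdot\big[\nabla\phi(u+y')-\nabla\phi(u)\big].$$

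The first-order terms cancel because $\nabla^2\phi$ is symmetric, leaving $O(\|u\|^{-2})$. Bounding KL by $\chi^2$ gives $\Gamma=O((\epsilon N)^{-4})$ on these contexts.

The violation required by Theorem 1 is thus confined to an arbitrarily small disk. Removing that disk leaves an annulus, which does retract onto a circle. This is why the lower bounds need a global argument.

## 9 Discussion

For a fixed CNP in the admissible class, the $1/n^2$ rate of Young (2026) cannot be improved by any choice of joint distribution or output family, unless the model ignores its context. Tuning to a range of context sizes gains exactly one power of $n$ at fixed sensitivity, and Gaussian decoders do not gain even that. Since the bounds hold for all weights in the class, they also limit what a consistency regularizer can achieve.

The proofs of Theorems 1 and 2 use only the one-point predictions. They therefore apply to mean-aggregated latent neural processes whose marginal predictions satisfy Definition 2, whatever joint law the latent variable induces. Section 8 suggests a simple way around the obstruction, which is to give the decoder the context size.

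The results have limits. The lower-bound constants come from compactness, are not explicit, and may depend on $d$. We bound the worst gap over a range of sizes, rather than the gap at each size. The circle example shows that typical contexts can behave much better than the worst one. It remains open whether a dimension-free bound holds, and whether the $1/n^3$ barrier extends to attention over a continuum of queries.
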